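# Strong duality, hidden convexity and S-lemma for quadratic forms on cones under several linear constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** When a quadratic form is minimized on a compact base of a proper convex cone, strong duality and hidden convexity are known to be equivalent to copositivity of its matrix $A$. We extend this theorem from one linear equation to $m$. The two properties hold for all systems of $m$ equations (with strictly feasible right-hand sides, in the case of duality) exactly when $A$ is copositive and no zero set in an associated family is the relative boundary of an ellipsoidal cone of dimension between $2$ and $m$. The same condition characterizes the S-lemma. It implies that $A$ is positive semidefinite or has at least $m$ negative eigenvalues. We then compute the least $m$ for which the condition forces positive semidefiniteness. For cones of dimension at least two, this number is $2$ for polyhedral, copositive and completely positive cones, and $3$ for real semidefinite cones. For any symmetric cone it is $d+2$, where $d$ is the largest Peirce constant of its factors.

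**Keywords** Quadratic programming · copositivity · hidden convexity · strong duality · S-lemma · symmetric cones

**Mathematics Subject Classification** 90C20 · 90C26 · 90C46 · 52A20

## 1 Introduction

Let $C\subseteq\mathbb R^n$, $n\ge2$, be a proper cone, that is, a closed, convex, pointed cone with interior points. For a real symmetric matrix $A$, put $q(x)\doteq x^\top Ax$ and $f\doteq\frac12q$. Given $E\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, we consider the problem

$$\mu(E,b)\doteq\inf\{f(x):\ Ex=b,\ x\in C\},\tag{1}$$

its Lagrangian dual

$$\nu(E,b)\doteq\sup_{\lambda\in\mathbb R^m}\ \inf_{x\in C}\{f(x)+\lambda^\top(Ex-b)\},\tag{2}$$

and the set

$$\mathcal F_E\doteq\{(Ex,f(x)):\ x\in C\}+\mathbb R_+(0,1).$$

The standard quadratic optimization problem of Bomze [3] has $C=\mathbb R^n_+$ and the single constraint $x_1+\dots+x_n=1$. Flores-Bazán, Cárcamo and Caro [10, Theorem 4.5] treated any proper cone and a single constraint $e^\top x=1$, with $e$ interior to the dual cone $C^*$. They proved that copositivity of $A$ on $C$, strong duality, and convexity of $\mathcal F_{e^\top}$ are equivalent, and they deduced a strict S-lemma. Flores-Bazán and Carrillo-Galvez [11] carried this analysis over to positively homogeneous functions, still with one constraint.

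For several constraints, images of the whole space under quadratic-linear maps are studied in [2,12,20]. For trust-region problems with linear inequalities, Jeyakumar and Li [14] obtain hidden convexity from a condition on an eigenvalue multiplicity, and weaker sufficient conditions appear in [13]. A topological sufficient condition is given in [5]. Li and Xie [15, Theorem 1] characterize the extreme point exactness of a convex hull relaxation under any $m$ linear constraints through the faces of that hull of dimension at most $m$. These results do not say how many constraints the hidden convexity of a nonconvex quadratic form on a given cone can survive.

We study the property

$$\mathcal F_E\ \text{ is convex for every }E\in\mathbb R^{m\times n}.\tag{$H_m$}$$

Our first result, Theorem 4.1, holds for every proper cone and every $m$. It shows that $(H_m)$ is equivalent to strong duality for all $E\in\mathbb R^{m\times n}$ and all $b\in\operatorname{ri}E(C)$. It is also equivalent to copositivity of $A$ together with the absence of *cavities* of dimension at most $m$. Cavities are ellipsoidal cones bounded by the zeros of suitable rank-one modifications $A-yy^\top$ (Definition 2.1). They have dimension at least two, so the case $m=1$ gives [10, Theorem 4.5]. As a consequence, a matrix that satisfies $(H_m)$ and is not positive semidefinite has at least $m$ negative eigenvalues.

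Our second result concerns the threshold

$$\tau(C)\doteq\min\{m\ge1:\ \text{every }A\text{ satisfying }(H_m)\text{ on }C\text{ is positive semidefinite}\}.$$

We determine it for all symmetric cones and for the matrix cones that motivate [10]. In the table, $p\ge2$ is arbitrary.

| Cone $C$ | $\tau(C)$ |
|---|---|
| polyhedral | $2$ |
| copositive or completely positive matrices of order $p$ | $2$ |
| real positive semidefinite matrices of order $p$ | $3$ |
| complex positive semidefinite matrices of order $p$ | $4$ |
| quaternionic positive semidefinite matrices of order $p$ | $6$ |
| octonionic positive semidefinite matrices of order $3$ | $10$ |
| Lorentz cone in $\mathbb R^n$ | $n$ |

Thus, for the cones in the first two rows, $(H_1)$ means copositivity and every later $(H_m)$ means positive semidefiniteness. Our characterizations concern all systems of $m$ equations at once. A particular system may have no duality gap although $(H_m)$ fails.

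Section 2 fixes the terminology. Section 3 studies the faces of a convexified epigraph and relates them to cavities. Section 4 contains the characterization and the S-lemma, and Section 5 computes the thresholds.

## 2 Basic definitions and preliminaries

We write $\operatorname{co}$, $\operatorname{int}$, $\operatorname{ri}$ and $\operatorname{rbd}$ for convex hull, interior, relative interior and relative boundary. The dual cone is $C^*\doteq\{y: y^\top x\ge0\ \forall x\in C\}$, and $e$ denotes an element of $\operatorname{int}C^*$. The bilinear form of $q$ is $q(x,x')\doteq x^\top Ax'$.

The matrix $A$ is *copositive* on a cone if $q\ge0$ there, and *strictly copositive* if $q>0$ at its nonzero points. *Strong duality* holds for (1) if some $\lambda\in\mathbb R^m$ satisfies

$$f(x)+\lambda^\top(Ex-b)\ge\mu(E,b)\quad\forall\,x\in C.$$

This is automatic if $\mu(E,b)=-\infty$. The condition $b\in\operatorname{ri}E(C)=E(\operatorname{int}C)$ is Slater's condition. Adding a zero row to $E$ shows that $(H_{m+1})$ implies $(H_m)$.

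For $k\ge2$, an *ellipsoidal cone of dimension $k$* is an injective linear image of the Lorentz cone $\{(s,w)\in\mathbb R\times\mathbb R^{k-1}: s\ge\|w\|\}$. For $y\in\mathbb R^n$, set

$$C_y\doteq\{x\in C:\ y^\top x\ge0\},\qquad Z_y\doteq\{x\in C_y:\ x^\top(A-yy^\top)x=0\}.$$

**Definition 2.1** Let $A$ be copositive on $C$. An ellipsoidal cone $\Lambda$ is a *cavity* of $A$ if, for some $y\in\mathbb R^n$, the matrix $A-yy^\top$ is copositive on $C_y$ and $Z_y=\operatorname{rbd}\Lambda$.

For example, a matrix $(a_{ij})$ copositive on $\mathbb R^2_+$ fails to be positive semidefinite exactly when $a_{12}>\sqrt{a_{11}a_{22}}$. In that case $\mathbb R^2_+$ is a cavity, with $y=(\sqrt{a_{11}},\sqrt{a_{22}})$.

We use standard facts on faces [19, Section 18]. Each point of a closed convex set lies in the relative interior of the smallest face containing it. Each relative boundary point of a face lies in a face of smaller dimension. A face $G$ of $\operatorname{co}S$ equals $\operatorname{co}(G\cap S)$.

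We also need the following theorem of Asplund. It is usually stated for compact convex sets, and the conic form follows by taking a base.

**Theorem 2.1** ([1]) *Let $D$ be a proper cone and $1\le k<\dim D$. A nonzero point in a face of $D$ of dimension at most $k$ is a limit of points lying in exposed faces of $D$ of dimension at most $k$.*

## 3 The faces of the convexified epigraph

Throughout this section $A$ is copositive on $C$. Put

$$h(x)\doteq\sqrt{q(x)}\quad(x\in C),\qquad \Gamma\doteq\{(x,t):\ x\in C,\ t\ge h(x)\},\qquad D\doteq\operatorname{co}\Gamma .$$

The cone $\Gamma$ is generated by the compact set $\{(x,t)\in\Gamma: e^\top x+t=1\}$. Hence $D\subseteq C\times\mathbb R_+$ is a proper cone. Note that

$$A-yy^\top\text{ is copositive on }C_y\iff y^\top x\le h(x)\quad\forall\,x\in C.\tag{3}$$

Call a face of $D$, possibly $D$ itself, *defective* if it is not contained in $\Gamma$. Let $\kappa=\kappa(q,C)$ be the least dimension of a defective face, with $\kappa=+\infty$ if there is none. Since every face $G$ equals $\operatorname{co}(G\cap\Gamma)$, we have $\kappa\ge2$.

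Part (c) of the next lemma uses the classical reduction to low-dimensional faces; see [7,15,17].

**Lemma 3.1** *The following assertions hold.*

(a) *$\kappa=+\infty$ if and only if $A\succcurlyeq0$.*

(b) *If $F$ is a nonzero face of $C$, regarded as a proper cone in its span, then $\kappa(q,F)\ge\kappa(q,C)$.*

(c) *If $\kappa>m$, then $(H_m)$ holds.*

*Proof* (a): The equality $\kappa=+\infty$ means that $\Gamma$, and so $h$, is convex. Then $q=h^2$ is convex on $C$, and $A\succcurlyeq0$. Conversely, if $A\succcurlyeq0$, then $h$ is the restriction of a seminorm.

(b): The set $D\cap(F\times\mathbb R)$ is a face of $D$, so it equals $\operatorname{co}(\Gamma\cap(F\times\mathbb R))$. Its defective faces are defective faces of $D$.

(c): Fix $E\in\mathbb R^{m\times n}$ and $(x,t)\in D$. Among the points $(x',t')\in D$ with $Ex'=Ex$ and $t'\le t$, choose one whose smallest face $G$ has least dimension.

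Suppose that $\dim G>m$. Then some nonzero $(w,s)\in\operatorname{span}G$ satisfies $Ew=0$. Since $D\subseteq C\times\mathbb R_+$ is pointed, we can choose its sign so that $s\le0$ and $(w,s)\notin D$. The half-line from $(x',t')$ in this direction leaves the closed cone $G$, so it meets $\operatorname{rbd}G$. This contradicts the choice of $G$. Hence $\dim G\le m$, so $G\subseteq\Gamma$ and $h(x')\le t$.

Apply this to $(x,t)=\theta(x_1,h(x_1))+(1-\theta)(x_2,h(x_2))$, where $x_1,x_2\in C$ and $\theta\in[0,1]$. We obtain $x'\in C$ with $Ex'=\theta Ex_1+(1-\theta)Ex_2$ and

$$q(x')\le\big(\theta h(x_1)+(1-\theta)h(x_2)\big)^2\le\theta q(x_1)+(1-\theta)q(x_2).$$

Thus $\mathcal F_E$ is convex. □

Because $q$ is quadratic, a smallest defective face has a rigid shape. Passing to a minimal face parallels Kuiper's use of top-sets for tight and taut sets (see [4]). There is also a topological analogue: a nonconvex compact set whose projections onto all $k$-planes are convex contains a topological $(k-1)$-sphere [6].

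**Proposition 3.1** *Suppose that $A$ is copositive on $C$ and not positive semidefinite. Then $A$ has a cavity $\Lambda$ of dimension $\kappa$. Moreover, with $L\doteq\operatorname{span}\Lambda$, we have $\Lambda=C\cap L$, and $q|_L$ has one positive and $\kappa-1$ negative eigenvalues.*

*Proof* We first show that a defective face $G$ of dimension $\kappa$ does not contain $(0,1)$. Otherwise, take $(x,t)\in G\setminus\Gamma$ and the least $t'$ with $(x,t')\in G$. The point $(x,t')$ lies in $\operatorname{rbd}G$ and outside $\Gamma$, which gives a smaller defective face. In particular, $\kappa<\dim D$.

Since $\Gamma$ is closed, Theorem 2.1 provides a point of $D\setminus\Gamma$ in an exposed face $G$ of dimension at most $\kappa$. This face is defective, so $\dim G=\kappa$ and $(0,1)\notin G$. It is therefore exposed by a functional of the form $t-y^\top x$, nonnegative on $D$. By (3), $A-yy^\top$ is copositive on $C_y$, and

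$$G\cap\Gamma=\{(x,y^\top x):\ x\in Z_y\}.$$

The projection $(x,t)\mapsto x$ maps $G$ isomorphically onto a closed convex cone $\Lambda$ with $Z_y\subseteq\Lambda\subseteq C_y$. Put $L\doteq\operatorname{span}\Lambda$ and $Q(x)\doteq q(x)-(y^\top x)^2$. Then $Q\ge0$ on $\Lambda$. By minimality of $\kappa$, $Q$ vanishes on $\operatorname{rbd}\Lambda$. Since $G$ is defective, $Q$ is positive somewhere on $\Lambda$.

Let $x_0$ maximize $Q$ on the compact base $\Lambda_1\doteq\{x\in\Lambda:e^\top x=1\}$. Then $Q(x_0)>0$, so $x_0\in\operatorname{ri}\Lambda_1$. The first-order condition gives

$$Q(sx_0+w)=s^2Q(x_0)+Q(w)\qquad\forall\,s\in\mathbb R,\ w\in W\doteq L\cap e^\perp .$$

For $0\ne w\in W$, the half-line $x_0+\mathbb R_+w$ leaves $\Lambda_1$ at a zero of $Q$. Hence $Q(w)<0$, and the half-line contains no other zero. It follows that

$$\Lambda=\{sx_0+w:\ s\ge0,\ w\in W,\ -Q(w)\le s^2Q(x_0)\}.$$

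This cone is ellipsoidal, and the zeros of $Q$ in it form its relative boundary. Since $Z_y\subseteq\Lambda$, it is a cavity.

Choose coordinates on $L$ in which $\Lambda$ is the Lorentz cone and $Q$ has matrix $J=\operatorname{diag}(1,-1,\dots,-1)$. The functional $y^\top x$ is nonnegative on $\Lambda$, so its coordinate vector $\eta$ satisfies $\eta^\top J\eta\ge0$. Therefore

$$\det(J+s\eta\eta^\top)=(1+s\,\eta^\top J\eta)\det J\ne0\qquad\forall\,s\in[0,1].$$

Thus $q|_L$ has the same signature as $Q|_L$.

Finally, suppose that $C\cap L\neq\Lambda$. A segment from $x_0$ to a point of $(C\cap L)\setminus\Lambda$ crosses $\operatorname{rbd}\Lambda$ at some $x\in\operatorname{ri}(C\cap L)$. If $y^\top x>0$, then $x$ is a local minimizer of $Q|_L$. If $y^\top x=0$, then $q(x)=0$ and $x$ is a local minimizer of $q|_L$. Both are impossible, because both forms have a negative eigenvalue. □

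Conversely, each cavity produces a duality gap.

**Proposition 3.2** *If $A$ has a cavity of dimension $k$, then $\nu(E,b)<\mu(E,b)$ for some $E\in\mathbb R^{k\times n}$ and $b\in\operatorname{ri}E(C)$. If $A$ is strictly copositive on $C$, the first row of $E$ can be chosen in $\operatorname{int}C^*$.*

*Proof* Let $\Lambda$ and $y$ be as in Definition 2.1. Put $L\doteq\operatorname{span}\Lambda$ and fix $x_0\in\operatorname{ri}\Lambda$. We construct $E\in\mathbb R^{k\times n}$ such that

$$x\in C,\ Ex=Ex_0\ \Longrightarrow\ h(x)>y^\top x_0,\tag{4}$$

$$x\in C,\ Ex=0,\ q(x)=0\ \Longrightarrow\ x=0.\tag{5}$$

*Case 1: $y=0$ or $y\notin L^\perp$.* Choose $E$ injective on $L$ and with $y$ in its row space. Suppose that $x\in C$, $Ex=Ex_0$ and $h(x)\le y^\top x_0$. Since $y^\top x=y^\top x_0$, (3) gives $x\in Z_y\subseteq L$. Then $x=x_0$, although $x_0\notin Z_y$. This proves (4). Likewise, the hypotheses of (5) give $x\in Z_y\cap\ker E=\{0\}$.

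If $A$ is strictly copositive, then $y^\top x=h(x)>0$ on $Z_y\setminus\{0\}$, so Case 1 applies. As $k\ge2$, the open set $\operatorname{int}C^*$ contains a vector whose restriction to $L$ is linearly independent of that of $y$. We take it as the first row.

*Case 2: $0\ne y\in L^\perp$.* On $Z_0=\{x\in C:q(x)=0\}$ we have $y^\top x\le0$, and $Z_0\cap y^\perp\subseteq Z_y$. Write $y^\perp=L\oplus N$ and put $N_\delta\doteq N\oplus\mathbb R(x_0-\delta y)$. We claim that for some $\delta>0$,

$$Z_0\cap(N_\delta+\mathbb R_+y)=\{0\}.\tag{6}$$

Otherwise, for each $\delta>0$, the cone $Z_0$ contains a unit vector $w_\delta+\alpha_\delta x_0+\beta_\delta y$ with $w_\delta\in N$ and $\beta_\delta\ge-\delta\alpha_\delta$. Its components are bounded because the sum $N\oplus\mathbb Rx_0\oplus\mathbb Ry$ is direct. Letting $\delta\to0$ along a subsequence, we find a unit vector $z=w+\alpha x_0+\beta y\in Z_0$ with $w\in N$ and $\beta\ge0$.

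From $y^\top z\le0$ we get $\beta=0$. Hence $z\in Z_y\subseteq L$, and $w=0$. But no nonzero multiple of $x_0$ belongs to $\operatorname{rbd}\Lambda$. This proves (6).

Choose $E$ with kernel $N_\delta$, which has dimension $n-k$. Then (6) gives (5). It also gives (4), because $y^\top x_0=0$ and the set $x_0+N_\delta=\delta y+N_\delta$ does not contain $0$.

*The gap.* Put $b_0\doteq Ex_0$ and $\gamma\doteq\frac12(y^\top x_0)^2$. Then

$$\liminf_{b\to b_0}\mu(E,b)>\gamma,\tag{7}$$

where $b=b_0$ is allowed. If not, there are $x_j\in C$ with $Ex_j\to b_0$ and $\limsup f(x_j)\le\gamma$. A cluster point of $(x_j)$ contradicts (4). If there is none, a cluster point of $(x_j/\|x_j\|)$ contradicts (5).

The function $\nu(E,\cdot)$ is convex, and $0\le\nu\le\mu$. Write $x_0=u+v$ with $u,v\in\operatorname{rbd}\Lambda$, so that $h(u)+h(v)=y^\top x_0$. Since $b_0=\theta E(u/\theta)+(1-\theta)E(v/(1-\theta))$ for $0<\theta<1$, we obtain

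$$\nu(E,b_0)\le\inf_{0<\theta<1}\Big\{\frac{f(u)}\theta+\frac{f(v)}{1-\theta}\Big\}=\tfrac12\big(h(u)+h(v)\big)^2=\gamma .$$

Take $\bar b\in\operatorname{ri}E(C)$. For $0<\varepsilon\le1$, the point $b_\varepsilon\doteq(1-\varepsilon)b_0+\varepsilon\bar b$ lies in $\operatorname{ri}E(C)$. By convexity, $\limsup_{\varepsilon\downarrow0}\nu(E,b_\varepsilon)\le\gamma$. By (7), there is a gap at $b_\varepsilon$ for all small $\varepsilon>0$. □

## 4 The problem with $m$ constraints: strong duality, hidden convexity and S-lemma

### 4.1 Characterizing strong duality and hidden convexity

**Theorem 4.1** *Let $C$ be a proper cone, $A$ a real symmetric matrix and $m\ge1$. The following assertions are equivalent:*

(a) *$A$ is copositive on $C$ and has no cavity of dimension at most $m$;*

(b) *strong duality holds for (1) for every $E\in\mathbb R^{m\times n}$ and every $b\in\operatorname{ri}E(C)$;*

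(c) *$\mathcal F_E$ is convex for every $E\in\mathbb R^{m\times n}$, that is, $(H_m)$ holds;*

(d) *$A$ is copositive on $C$ and $\kappa(q,C)>m$.*

*If $m=1$, or if $A$ is strictly copositive on $C$, the equivalence persists when (b) and (c) are restricted to matrices whose first row lies in $\operatorname{int}C^*$.*

*Proof* (a) $\Rightarrow$ (d): This follows from Lemma 3.1(a) and Proposition 3.1.

(d) $\Rightarrow$ (c): This is Lemma 3.1(c).

(c) $\Rightarrow$ (b): The argument applies to each $E$ separately. If $\mathcal F_E$ is convex, then $\mu(E,\cdot)$ is a convex function with effective domain $E(C)$. Let $b\in\operatorname{ri}E(C)$. We may assume that $\mu(E,b)$ is finite. Then $\mu(E,\cdot)$ is proper and has a subgradient $-\lambda$ at $b$ [19, Theorems 7.2 and 23.4]. Hence

$$f(x)\ge\mu(E,Ex)\ge\mu(E,b)-\lambda^\top(Ex-b)\qquad\forall\,x\in C.$$

(b) $\Rightarrow$ (a): Let $E$ have first row $e^\top$ and all other rows zero, and let $b=(1,0,\dots,0)$. Then $b\in\operatorname{ri}E(C)$ and $\mu(E,b)$ is finite. If $q(x)<0$ for some $x\in C$, every Lagrangian is unbounded below on $\mathbb R_+x$, contrary to (b). So $A$ is copositive. Proposition 3.2, after adding zero rows, excludes cavities of dimension at most $m$.

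Under either hypothesis of the last assertion, the proof of (b) $\Rightarrow$ (a) uses only matrices with first row in $\operatorname{int}C^*$. □

**Remark 4.1** For $m=1$, condition (a) is copositivity, and the proof of (b) $\Rightarrow$ (a) needs only one arbitrary $e\in\operatorname{int}C^*$ and $b=1$. This recovers [10, Theorem 4.5]. For $m\ge2$, strict copositivity cannot be omitted from the last assertion; see Section 5.3.

### 4.2 The S-lemma

For $\gamma\in\mathbb R$, consider the statements

$$x\in C,\ Ex=b\ \Longrightarrow\ f(x)\ge\gamma,\tag{8}$$

$$\exists\,\lambda\in\mathbb R^m:\quad f(x)+\lambda^\top(Ex-b)\ge\gamma\quad\forall\,x\in C.\tag{9}$$

**Theorem 4.2** *Let $C$ be a proper cone. The conditions of Theorem 4.1 hold if and only if (8) and (9) are equivalent for all $E\in\mathbb R^{m\times n}$, $b\in\operatorname{ri}E(C)$ and $\gamma\in\mathbb R$. In that case, whenever in addition $C\cap\ker E=\{0\}$, they remain equivalent with both inequalities strict.*

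*Proof* Statement (9) always implies (8), and (8) says that $\mu(E,b)\ge\gamma$. So strong duality gives the equivalence. Conversely, when $\mu(E,b)$ is finite, the choice $\gamma=\mu(E,b)$ gives strong duality.

If $C\cap\ker E=\{0\}$, the feasible set is nonempty and compact. The strict form of (8) then gives $\mu(E,b)>\gamma$, and strong duality gives the strict form of (9). □

## 5 How many constraints force convexity

We always have

$$2\le\tau(C)\le n.\tag{10}$$

Indeed, for large $R$ the matrix $Ree^\top-I$ is copositive on $C$ and not positive semidefinite, and it satisfies $(H_1)$. For the upper bound, $\mathcal F_I$ is the epigraph of $f|_C$.

### 5.1 Negative eigenvalues and chains of faces

**Theorem 5.1** *Let $A$ satisfy $(H_m)$ on a proper cone $C$, and let $F$ be a face of $C$, possibly $C$ itself, such that $q$ is not positive semidefinite on $\operatorname{span}F$. Then $q$ satisfies $(H_m)$ on $F$ and has at least $m$ negative eigenvalues on $\operatorname{span}F$. Moreover, some linear section of $F$ is an ellipsoidal cone of dimension at least $m+1$.*

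*Proof* Theorem 4.1 and Lemma 3.1 give $m<\kappa(q,F)<+\infty$. Apply Lemma 3.1(c) and Proposition 3.1 in $\operatorname{span}F$. □

**Corollary 5.1** *Suppose that a proper cone $C$ has a chain of faces $\{0\}=F_0\subset F_1\subset\dots\subset F_s=C$ with $\dim F_i-\dim F_{i-1}\le g$ for all $i$. Then $\tau(C)\le g+1$.*

*In particular, $\tau(C)=2$ for every proper polyhedral cone of dimension at least two, and for the cones of copositive and of completely positive matrices of order $p\ge2$.*

*Proof* Suppose that $A$ satisfies $(H_{g+1})$ and is not positive semidefinite. Take the first $i$ for which $q$ is not positive semidefinite on $\operatorname{span}F_i$. On this space $q$ has at most $g$ negative eigenvalues, since it is nonnegative on a subspace of codimension at most $g$. This contradicts Theorem 5.1.

By (10), it remains to find chains with $g=1$. Polyhedral cones have them. For the matrix cones such chains are known (see Nishijima [16]), and we recall a construction.

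In the copositive cone, set the diagonal entries to zero one at a time. Each resulting face contains all nonnegative symmetric matrices with those zero entries, so the dimension drops by one at each step. The last face consists of the nonnegative symmetric matrices with zero diagonal, and it is polyhedral.

In the completely positive cone, set the off-diagonal entries to zero one symmetric pair at a time. Let $u_1,\dots,u_p$ be the coordinate vectors. Each face contains all $u_iu_i^\top$, and it contains $(u_i+u_j)(u_i+u_j)^\top$ for every remaining pair. So again the dimension drops by one. The last face is the polyhedral cone of nonnegative diagonal matrices. □

For the real semidefinite cone of order $p$, Corollary 5.1 gives only $\tau\le p+1$. We show next that the true value does not depend on $p$.

### 5.2 Symmetric cones

A symmetric cone $C$ is the cone of squares of a Euclidean Jordan algebra $V$. Property $(H_m)$ is invariant under linear changes of variables, so we work in $V$ with the inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. We use the following facts from [8, Chapters III and IV] and, for the description of faces, from [9].

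**(J1)** Every $x\in V$ can be written as $\sum_{j=1}^r\lambda_jc_j$, where $c_1,\dots,c_r$ is a Jordan frame and $r$ is the rank of $V$. The element $x$ lies in $C$ exactly when all its eigenvalues $\lambda_j$ are nonnegative. The cone $C$ is self-dual.

**(J2)** A Jordan frame gives the orthogonal Peirce decomposition $V=\bigoplus_i\mathbb Rc_i\oplus\bigoplus_{i<j}V_{ij}$. For distinct $i,j,k$, and for $z\in V_{ij}$ and $w\in V_{ik}$,

$$z^2=\tfrac12\|z\|^2(c_i+c_j),\qquad z\circ w\in V_{jk},\qquad\|z\circ w\|^2=\tfrac18\|z\|^2\|w\|^2 .$$

**(J3)** The algebra $V$ is a direct sum of simple ideals. If $c_i$ and $c_j$ lie in different ideals, then $V_{ij}=\{0\}$. Within a simple ideal of rank at least two, all $V_{ij}$ have the same positive dimension, called its *Peirce constant*.

**(J4)** The faces of $C$ are the cones of squares of the subalgebras $V(c,1)=\{x:c\circ x=x\}$, where $c$ is an idempotent. A Jordan frame of $V(c,1)$ extends to one of $V$, and its spaces $V_{ij}$ are the same in both algebras.

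Let $d$ be the largest Peirce constant of the simple ideals, with $d=0$ if they all have rank one. For Hermitian matrices over the reals, complex numbers, quaternions and octonions, $d=1,2,4,8$, respectively. For the Lorentz cone in $\mathbb R^n$, $d=n-2$.

If $z\in V_{1j}$ and $\|z\|^2=2$, then $c_1,z,c_j$ span a subalgebra isomorphic to the real symmetric matrices of order two, through

$$\alpha c_1+\beta z+\gamma c_j\ \longmapsto\ \begin{pmatrix}\alpha&\beta\\ \beta&\gamma\end{pmatrix}.\tag{11}$$

By self-duality, the orthogonal projection of any $x\in C$ onto this subalgebra is positive semidefinite. Writing $x_{1j}$ for the component of $x$ in $V_{1j}$, we obtain

$$\|x_{1j}\|^2\le2\langle x,c_1\rangle\langle x,c_j\rangle\qquad\forall\,x\in C.\tag{12}$$

**Theorem 5.2** *Let $C$ be a symmetric cone of dimension at least two. Then $\tau(C)=d+2$. Consequently, for $m\ge d+2$, each condition of Theorem 4.1 is equivalent to $A\succcurlyeq0$.*

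*Proof* **Lower bound.** If $d=0$, use (10). Otherwise write $V=V'\oplus V''$, where $V'$ is a simple ideal with Peirce constant $d$, and correspondingly $C=C'\times C''$. For $x=x'+x''$, define

$$q(x)\doteq(\operatorname{tr}x)^2+(\operatorname{tr}x')^2-\|x'\|^2.\tag{13}$$

This form is negative on the nonzero traceless elements of $V'$. On $C$ we have $h(x)\ge\operatorname{tr}x$, with equality exactly when $x'$ has rank at most one. In particular, $q$ is strictly copositive. By (J1),

$$D=\{(x,t):\ x\in C,\ t\ge\operatorname{tr}x\}\cong C'\times C''\times\mathbb R_+ .$$

We now count dimensions as in the rank bounds of [9,17]. The faces of a product are products of faces. By (J4), a face of $C'$ containing an element of rank two or more has dimension at least $d+2$. So on a face of $D$ of dimension at most $d+1$, the component $x'$ always has rank at most one, and that face lies in $\Gamma$. Lemma 3.1(c) gives $(H_{d+1})$. Hence $\tau(C)\ge d+2$.

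**Upper bound.** Suppose that $q$ satisfies $(H_{d+2})$ and is not positive semidefinite. Choose a face of least dimension on whose span $q$ is not positive semidefinite. By Theorem 5.1 and (J4), we may replace $C$ by this face and $V$ by its span. Then $(H_{d+2})$ still holds, $\dim V_{ij}\le d$, and $q$ has at least two negative eigenvalues. In particular, $r\ge2$. By minimality,

$$q(x)\ge0\quad\text{whenever }x\in V\text{ has a zero eigenvalue}.\tag{14}$$

Fix a primitive idempotent $c_1$. Let $V_{1/2}$ and $V_0$ be the eigenspaces of $x\mapsto c_1\circ x$ for the eigenvalues $\frac12$ and $0$. Write each $x\in V$ as

$$x=tc_1+z+a,\qquad t\in\mathbb R,\ z\in V_{1/2},\ a\in V_0 .$$

For symmetric matrices, $t$ is the first diagonal entry, $z$ is the rest of the first row and column, and $a$ is the remaining block. By (14), $q\ge0$ on $V_0$.

*Step 1: if $u\in V_0$ and $q(u)=0$, then $q(u,z)=0$ for all $z\in V_{1/2}$.*

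Complete $c_1$ to a Jordan frame in which $u=\sum_{j\ge2}\lambda_jc_j$. Since $V_{1/2}=\bigoplus_{j\ge2}V_{1j}$, it suffices to consider $z\in V_{1j}$ with $\|z\|^2=2$.

If $\lambda_j\ne0$, then by (11) the element $u+sz+(s^2/\lambda_j)c_1$ has a zero eigenvalue for every real $s$. By (14), $q$ is minimized along this curve at $s=0$. Differentiation gives $q(u,z)=0$.

If $\lambda_j=0$, use the two curves $u+s(c_1+c_j\pm z)$. They also consist of elements with a zero eigenvalue, so $q(u,c_1+c_j\pm z)=0$. Subtraction gives $q(u,z)=0$.

*Step 2: completing the square.*

By Step 1, for each $z\in V_{1/2}$ the functional $q(\cdot,z)$ on $V_0$ vanishes on the kernel of $q|_{V_0}$. Hence there is a linear map $T:V_{1/2}\to V_0$ with $q(a,z)=q(a,Tz)$ for all $a\in V_0$. Put $\tilde q(z)\doteq q(z)-q(Tz)$. Then

$$q(x)=q(a+Tz)+\tilde q(z)+t\,\ell(x),\tag{15}$$

where $\ell(x)\doteq t\,q(c_1)+2q(c_1,z+a)$ is linear.

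Having two negative eigenvalues, $q$ takes a negative value on the hyperplane $t=0$. So $\tilde q(z_0)<0$ for some $z_0\in V_{1/2}$, which we normalize by $\|z_0\|^2=2$.

Choose a Jordan frame $c_2,\dots,c_r$ of $V_0$ that diagonalizes the $V_0$-component of $z_0^2$. Write $z_0=\sum_{j\ge2}z_j$ with $z_j\in V_{1j}$. For $2\le j<k$, the $V_{jk}$-component of $z_0^2$ is $2z_j\circ z_k$, and it vanishes. By (J2), only one $z_j$ is nonzero. After renumbering, $z_0\in V_{12}$.

*Step 3: a system of at most $d+2$ equations with nonconvex image.*

Put $\rho(x)\doteq\sum_{j\ge3}\langle x,c_j\rangle$. Choose $R>0$, and then $\delta>0$, such that

$$\tilde q(z)\ge-\tfrac R2\|z\|^2\quad\forall\,z\in V_{1/2},\qquad\tilde q(z_0)+R\delta(r-2)<0 .$$

Set $a_0\doteq2c_2+\delta\sum_{j\ge3}c_j$ and

$$x_\pm\doteq\big(\varepsilon^2c_1\pm\varepsilon z_0+c_2\big)+\big(a_0-c_2\mp\varepsilon Tz_0\big).$$

The first bracket lies in $C$ by (11). The second lies in $C$ for small $\varepsilon>0$, because $a_0-c_2$ is interior to the cone of squares of $V_0$. Fix such an $\varepsilon$, so that $x_\pm\in C$, and define

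$$\Psi(x)\doteq q(a+Tz-a_0)+\tilde q(z)+R\varepsilon^2\rho(x).$$

If $x\in C$ has $t=\varepsilon^2$ and $x_{12}=0$, then (12) gives $\|z\|^2\le2\varepsilon^2\rho(x)$. Therefore

$$x\in C,\ t=\varepsilon^2,\ x_{12}=0\ \Longrightarrow\ \Psi(x)\ge0.\tag{16}$$

At $x_\pm$ we have $a+Tz=a_0$, so

$$\tfrac12\big(\Psi(x_+)+\Psi(x_-)\big)=\varepsilon^2\big(\tilde q(z_0)+R\delta(r-2)\big)<0.\tag{17}$$

By (15), on the hyperplane $t=\varepsilon^2$ we have

$$q(x)=\Psi(x)+g(x)-q(a_0),\tag{18}$$

where $g(x)\doteq2q(a_0,a+Tz)+\varepsilon^2\ell(x)-R\varepsilon^2\rho(x)$ is linear.

Define $Ex\doteq(t,\,x_{12},\,g(x))$. This map has at most $d+2$ scalar components, so $\mathcal F_E$ is convex. Hence some $x\in C$ satisfies

$$Ex=\tfrac12(Ex_++Ex_-),\qquad q(x)\le\tfrac12\big(q(x_+)+q(x_-)\big).$$

This point has $t=\varepsilon^2$, $x_{12}=0$ and $g(x)=\frac12(g(x_+)+g(x_-))$. By (17) and (18), $\Psi(x)<0$, which contradicts (16). □

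**Remark 5.1** On the Lorentz cone of dimension $m+1\ge3$, the form (13) satisfies $(H_m)$ and has exactly $m$ negative eigenvalues. So both bounds in Theorem 5.1 are attained. Moreover, a proper cone in $\mathbb R^n$ has $\tau(C)=n$ if and only if it is ellipsoidal. Sufficiency follows from Theorem 5.2, and necessity from Theorem 5.1 with $m=n-1$.

### 5.3 Examples: constraints added to a fixed base

Fix $e\in\operatorname{int}C^*$, as in [10], and consider only matrices $E$ with first row $e^\top$ and $m$ further rows. If all the corresponding sets $\mathcal F_E$ are convex, then deleting their first coordinate gives $(H_m)$. Thus hidden convexity under all choices of $\tau(C)$ *additional* constraints forces $A\succcurlyeq0$. In the following two cases, this number cannot be lowered.

**Example 5.1** Let $C=\mathbb R^n_+$ with $n\ge3$, and let $q(x)=x_1x_2$, which is indefinite. The zeros of $q$ in the simplex $K=\{x\in C:e^\top x=1\}$ form a connected set containing all the vertices. Any linear functional therefore has the same range on this set as on $K$. Hence $\mathcal F_E=E(C)\times\mathbb R_+$ whenever $E$ consists of $e^\top$ and one further row. So exactly two additional constraints are needed to force positive semidefiniteness.

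**Example 5.2** Let $C$ be the cone of real positive semidefinite matrices of order $p\ge3$, and let $q(X)=(\operatorname{tr}X)^2-\operatorname{tr}X^2$. This form is indefinite, copositive on $C$, and zero on all matrices $vv^\top$.

By Polyak [18, Theorem 2.1], three quadratic forms on $\mathbb R^p$, $p\ge3$, that admit a positive definite linear combination have a convex joint range. So if $E$ consists of $e$ and two further functionals, the cone $\{E(vv^\top):v\in\mathbb R^p\}$ is convex and equals $E(C)$. Again $\mathcal F_E=E(C)\times\mathbb R_+$. So exactly three additional constraints are needed.

In both examples $e\in\operatorname{int}C^*$ is arbitrary. Yet $(H_2)$ fails in the first by Corollary 5.1, and $(H_3)$ fails in the second by Theorem 5.2. This shows that the last assertion of Theorem 4.1 does not extend to all copositive matrices.
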